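# Countable-State Generators with Prescribed Block Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant hidden Markov models with countably many states and a finite alphabet are known to generate some ergodic processes of infinite excess entropy. We show that the whole block entropy curve can be prescribed, using only models that are unifilar, exact, irreducible and aperiodic.

Take any K-process, or any process in which every symbol has positive probability given the past. Such a model, over the same alphabet, reproduces its word probabilities up to any chosen length and its block entropies at all lengths. The entropies agree exactly if the given curve is eventually strictly concave, and otherwise to within any prescribed sequence of positive errors.

Over $q$ symbols, every curve $ht+\varphi(t)$ with $0<h<\log q$ and $\varphi$ positive, concave and sublinear is attained exactly for all large $t$, provided that $q\ge4$ or $\varphi$ is eventually strictly concave. If the finite alphabet may be chosen freely, every concave curve that starts at zero and has positive limiting slope is attained exactly for all $t$.

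## I. Introduction

The entropy $H(t)$ of $t$ consecutive symbols of a stationary process grows asymptotically at the entropy rate $h$. The remainder $H(t)-ht$ increases to the *excess entropy* $\mathbf E$, which is also the information that the past and future share. A process with $\mathbf E=\infty$ is called *infinitary*, and the manner in which the remainder diverges is used to distinguish kinds of long memory [1].

A finite-state hidden Markov model (HMM) cannot generate an infinitary process. Travers and Crutchfield [2] showed that an invariant HMM with countably many states can. Their Branching Copy Process is ergodic, has a unifilar and exact generator over five symbols, and has a remainder that grows at least logarithmically. They also identified an obstruction: a countable-state HMM with zero entropy rate generates only periodic sequences.

Dębowski [3] then constructed ergodic four-symbol examples in which the mutual information between adjacent length-$t$ blocks has order $t^\beta$, for any $0<\beta<1$. His later Oracle processes [4] are unifilar and show power-law growth of algorithmic mutual information. Marzen and Crutchfield [5] found a $\log\log t$ divergence for renewal processes, at a parameter where the mean interevent time is infinite. These results give orders of growth for particular families. They leave open how much a countable state set restricts the function $H(t)$.

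We prove three results on this question. All our generators are unifilar and exact, and their state chains are irreducible and aperiodic.

The main result, Theorem 1, starts from any K-process or non-null process. It produces a countable-state generator over the same alphabet, with the same word probabilities up to a chosen length and the same $H(t)$ for every $t$. Exact equality is proved when $H$ is eventually strictly concave. Otherwise the error at each length can be made smaller than any prescribed positive number.

Theorem 2 prescribes the entropy rate, strictly between its extreme values, together with any positive, concave, sublinear remainder for large $t$. Over two or three symbols, exact equality again assumes eventual strict concavity. For example, there are binary generators whose remainder is eventually exactly $\log\log t$ or exactly $t/\log t$. There are others whose block mutual information is eventually exactly $t^\beta$. Theorem 3 lets the finite alphabet vary and characterizes the block entropy curves of these generators completely.

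Several ingredients have precedents. Storing information in rare, long excursions is the mechanism of Refs. [2, 3]. Extending a stationary block law one symbol at a time is classical; see Refs. [6–8] for extensions of maximal and minimal entropy. Kontorovich [9] prescribed mixing coefficients by tuning them one at a time and combining the resulting measures. The difficulty here is that an arbitrary extension need not have a countable-state generator. We therefore confine all long-range dependence to a family of small subshifts, each of which the process eventually leaves, and arrange that together they supply exactly the required information at every distance.

## II. Background

### A. Excess Entropy

A *process* is a stationary probability measure $\mu$ on $\mathcal X^{\mathbb Z}$, where $\mathcal X$ is an alphabet of $q<\infty$ symbols. We write $X_i^j=X_i\dots X_j$ and denote the probability of a word $w$ by $\mu(w)$. Logarithms are base 2.

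The block entropy is $H_\mu(t)=H[X_1^t]$, with $H_\mu(0)=0$. The entropy rate is $h(\mu)=\lim H_\mu(t)/t$, and $\mathbf E=\lim\,(H_\mu(t)-h(\mu)t)$. For $n\ge0$, the *cost at level $n$* is
$$c_n(\mu)=I[X_0;X_{n+1}\mid X_1^n]=2H_\mu(n+1)-H_\mu(n)-H_\mu(n+2)\ge0 .$$
Summing gives
$$H_\mu(t)=tH_\mu(1)-\sum_{n\ge0}(t-1-n)^+c_n(\mu),\qquad h(\mu)=H_\mu(1)-\sum_{n\ge0}c_n(\mu). \tag{1}$$
A sequence $f$ is *eventually strictly concave* if $2f(n+1)>f(n)+f(n+2)$ for all large $n$.

**Definition 1.** A process is a *K-process* if the tail field $\mathcal T=\bigcap_g\sigma(X_{-\infty}^{-g})$ is trivial. It is *non-null* if $\mu(X_0=x\mid X_{-\infty}^{-1})>0$ almost surely for every $x\in\mathcal X$.

Non-null processes need not be ergodic. Any process becomes non-null if each symbol is independently replaced by a uniform one with some positive probability.

### B. Hidden Markov Models

We use the conventions of Ref. [2]. An *invariant countable-state HMM* has a finite or countably infinite state set and matrices $T^{(x)}$, $x\in\mathcal X$. The entry $T^{(x)}_{\sigma\sigma'}$ is the probability of emitting $x$ and moving to $\sigma'$ from $\sigma$. The model is run from a stationary distribution of the state chain $\sum_xT^{(x)}$.

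The model is *unifilar* if the current state and the emitted symbol determine the next state. It is *exact* if, almost surely, some finite initial part of the output determines the state reached.

**Definition 2.** A *mixing machine* is an invariant countable-state HMM that is unifilar and exact and whose state chain is irreducible and aperiodic.

A stationary, irreducible, aperiodic Markov chain has a trivial tail field. Applying this to the chain of edges shows that every mixing machine generates a K-process. Also, finitely many mixing machines run independently form a mixing machine over the product alphabet.

### C. Extensions of Block Laws

A *$k$-block law* is a probability distribution on $\mathcal X^k$ whose first $k-1$ and last $k-1$ coordinates have the same law. To extend an $(n+1)$-block law $\mu$ to an $(n+2)$-block law, one chooses for each $w\in\mathcal X^n$ a nonnegative matrix $(\mu(xwy))_{x,y}$ with row sums $\mu(xw)$ and column sums $\mu(wy)$. We call this the *table at $w$*, and $n$ its *level*. Tables at one level can be chosen separately, and choosing them at every level defines a process.

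The *cost* of a table is
$$J_\mu(w)=\sum_{x,y}\mu(xwy)\log\frac{\mu(xwy)\mu(w)}{\mu(xw)\mu(wy)},\qquad\text{so that}\qquad c_n(\mu)=\sum_{|w|=n}J_\mu(w).$$
It lies in $[0,\mu(w)\log q]$. As a function of the table it is continuous and homogeneous of degree one, and it is convex when the margins are fixed.

The *independent table* $\mu(xw)\mu(wy)/\mu(w)$ has cost zero; we count the zero table as independent. Using independent tables at all levels from $n$ onward gives the *Markov extension*, whose entropy rate is $H_\mu(n+1)-H_\mu(n)$. A table is *positive* if each entry is positive whenever its row and column sums are.

For $\mu(w)>0$, put $p(x)=\mu(xw)/\mu(w)$ and $p'(y)=\mu(wy)/\mu(w)$. Let $x_*,y_*$ maximize these, and define
$$\alpha(w)=1-p(x_*),\qquad \beta(w)=1-p'(y_*),\qquad R_n(\mu)=\sum_{|w|=n}\mu(w)\alpha(w)\beta(w).$$
The *tilted table* with parameter $\lambda\in[0,1]$ is
$$\mu(w)p(x)p'(y)\Big[1+\lambda\big(\mathbf 1_{x=x_*}-p(x_*)\big)\big(\mathbf 1_{y=y_*}-p'(y_*)\big)\Big].$$
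It is positive and has the required margins. Tilting creates dependence only when both ends of $w$ are uncertain. The following property keeps them so.

**Definition 3.** Let $\ell\ge0$ and $0<\delta\le1$. A process $\nu$ is *$(\ell,\delta)$-flexible* if $R_n(\mu)\ge\delta$ for all $n\ge\ell$, whenever $\mu$ is a process that agrees with $\nu$ on words of length $\ell+1$ and has $h(\mu)\ge h(\nu)-\delta$. The associated *budget* is $\kappa=\delta^2/q^4$.

The next proposition is proved in App. A.

**Proposition 1.** *(i) An i.i.d. process with marginal $p$ and $\theta=1-\max p>0$ is $(0,\theta^4/16)$-flexible. (ii) Every nonconstant process that is a K-process or is non-null is $(\ell,\delta)$-flexible for some $\ell$ and $\delta$.*

**Lemma 1.** *Let $\nu$ be $(\ell,\delta)$-flexible and let $\ell\le m\le n$. Let $\mu$ be an $(n+1)$-block law that agrees with $\nu$ on words of length $m+1$ and satisfies $\sum_{i=m}^{n-1}c_i(\mu)\le\kappa$. Let $B\subset\mathcal X^n$ have $\mu(B)\le\delta/2$. If all tables outside $B$ are tilted with a common parameter $\lambda$, their total cost varies continuously from $0$ at $\lambda=0$ to at least $2\kappa$ at $\lambda=1$.*

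*Proof.* The Markov extension of $\mu$ has entropy rate
$$H_\nu(m+1)-H_\nu(m)-\sum_{i=m}^{n-1}c_i(\mu)\ge h(\nu)-\delta.$$
Hence $R_n(\mu)\ge\delta$, and so $\sum_{w\notin B}\mu(w)\alpha(w)\beta(w)\ge\delta/2$.

At $\lambda=1$, the normalized tilted table is at $\ell^1$ distance $4\alpha(1-\alpha)\beta(1-\beta)\ge4\alpha\beta/q^2$ from $p\otimes p'$. By Pinsker's inequality its cost is at least $8q^{-4}\mu(w)\alpha(w)^2\beta(w)^2$. By Cauchy–Schwarz, the total is at least $8q^{-4}(\delta/2)^2=2\kappa$. ∎

### D. Shifts of Finite Type

For a subshift $\Omega$, let $\mathcal L(\Omega)$ be its set of words and $\mathcal L_n(\Omega)$ those of length $n$. For any process, $\mu(\mathcal L_n(\Omega))$ decreases to $\mu(\Omega)$. We say that $\mu$ *has support* $\Omega$ if $\mu(w)>0$ exactly when $w\in\mathcal L(\Omega)$.

A *shift of finite type* (SFT) is defined by finitely many forbidden words. It is *mixing* if any two of its words can be joined, within its language, across every sufficiently long gap. A mixing SFT with more than one point is infinite. Appendix B derives the following from standard facts.

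**Lemma 2.** *Let $\Omega$ be an infinite mixing SFT.*

1. *$\Omega$ contains two disjoint infinite mixing SFTs.*
2. *$\Omega$ has a branching word of every large length. This is a word $w$ for which there are $x\ne x'$ and $y\ne y'$ with $xwy,\ xwy',\ x'wy,\ x'wy'\in\mathcal L(\Omega)$.*
3. *For every $k\ge1$ there are a nonconstant K-process $\xi$ with $\xi(\Omega)=1$ and an integer $M$ such that every word $w$ with $|w|\ge M$ and $\xi(w)>0$ contains all words of $\mathcal L_k(\Omega)$.*

## III. Constructions

We prove the following theorems. In them, $(\varepsilon_t)_{t\ge1}$ is any prescribed sequence of positive numbers.

**Theorem 1.** *Let $\nu$ be a K-process or a non-null process over a finite alphabet $\mathcal X$, and let $m\in\mathbb N$. There is a mixing machine over $\mathcal X$ whose output $\mu$ satisfies*
$$\mu(w)=\nu(w)\ \ (|w|\le m),\qquad h(\mu)=h(\nu),\qquad |H_\mu(t)-H_\nu(t)|\le\varepsilon_t\ \ (t\ge1).$$
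*If $H_\nu$ is eventually strictly concave, the machine can be chosen so that $H_\mu(t)=H_\nu(t)$ for every $t$.*

**Theorem 2.** *Let $q\ge2$ and $0<h<\log q$. Let $\varphi(t)=o(t)$ be positive and concave for large $t$. If $q\ge4$, or if $\varphi$ is eventually strictly concave, there is a mixing machine over $q$ symbols with*
$$H_\mu(t)=ht+\varphi(t)\quad\text{for all large }t.$$
*In the remaining cases there is one with $|H_\mu(t)-ht-\varphi(t)|\le\varepsilon_t$ for all large $t$.*

**Theorem 3.** *A sequence $(f(t))_{t\ge0}$ is the block entropy of a nonconstant process generated by a mixing machine over some finite alphabet if and only if $f(0)=0$, $f$ is concave, and $\lim f(t)/t>0$.*

All three reduce to one problem. Fix the following data:

- an $(\ell,\delta)$-flexible process $\nu$ with budget $\kappa$;
- an integer $m\ge\ell$ such that the SFT $\Sigma$, defined by forbidding the $\nu$-null words of length $m+1$, is mixing;
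- numbers $c_n\ge0$, $n\ge m$, with $\sum_{n\ge m}c_n\le\kappa$.

A process *meets the target* if it agrees with $\nu$ on words of length $m+1$ and has cost $c_n$ at each level $n\ge m$. By Eq. (1), all such processes have the same block entropies.

Applying Lemma 1 with $B=\emptyset$ at successive levels gives a process $\mu^*$ that meets the target. Its tables from level $m$ onward are positive, so it has support $\Sigma$. If $c_n=0$ for large $n$, then $\mu^*$ is a finite-order Markov chain with mixing support, and a finite mixing machine generates it. In general we must control where the costs are placed.

### A. Relays: From a family of subshifts to a countable-state presentation

The margins of the table at $w$ are entries of the tables at two subwords of $w$. Consequently, the tables on the language of a subshift can be designed without reference to any other tables. We use this to combine separately constructed processes.

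Choose a subshift $\Omega\subset\Sigma$ and an integer $m'\ge\max(m,1)$ with
$$\mu^*(\mathcal L_{m'}(\Omega))\le\delta/2. \tag{2}$$
Let $\mu^0$ be the Markov extension of the $(m'+1)$-block law of $\mu^*$. For a subshift $\Omega_j$ and a process $\tau$, write
$$C^j_n(\tau)=\sum_{w\in\mathcal L_n(\Omega_j)}J_\tau(w).$$

**Definition 4.** A *relay* is a finite or countable family of subshifts $\Omega_j\subset\Omega$, processes $\mu^j$, and levels $m'\le n_j<N_j\le\infty$, indexed by $j\ge1$, with the following properties.

- **(R1)** No word of $\Omega_j$ of length at least $n_j$ is a word of another $\Omega_i$.
- **(R2)** $\mu^j$ has support $\Sigma$ and agrees with $\mu^0$ on words of length $n_j+1$. If $N_j=\infty$, then $\mu^j(\Omega_j)=0$.
- **(R3)** The sum $G_n=\sum_{j:\,n_j\le n<N_j}C^j_n(\mu^j)$ is at most $c_n$ for all $n\ge m'$, and equals $c_n$ from some level $n_*\ge m'$ onward.

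Given a relay, start from the $(m'+1)$-block law of $\mu^0$. Choose the table at each word $w$ of length $n\ge m'$ by these rules:

- **(a)** If $w\in\mathcal L(\Omega_j)$ and $n_j\le n<N_j$, use the table of $\mu^j$.
- **(b)** At the other words of $\Omega$, use independent tables.
- **(c)** Outside $\mathcal L(\Omega)$, use tilted tables of total cost $c_n-G_n$. For $n\ge n_*$, take $\lambda=0$.

**Claim 1.** *These rules define a process $\mu$ that has support $\Sigma$ and meets the target. Its table at each $w\in\mathcal L(\Omega_j)$ with $|w|<N_j$ equals that of $\mu^j$.*

*Proof.* We use induction on the level. Below level $m'$, the tables of $\mu$ and of every $\mu^j$ are those of $\mu^0$.

Let $w\in\mathcal L_n(\Omega_j)$ with $m'\le n<N_j$. Deleting the first or last symbol of $w$ gives a word of $\Omega_j$. By induction, $\mu$ and $\mu^j$ therefore prescribe the same margins at $w$. If $n\ge n_j$, rule (a) is thus admissible, and it is unambiguous by (R1). If $n<n_j$, then (R1) shows that rule (b) applies. In that case the table of $\mu^j$ is the table of $\mu^0$, which is also independent.

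By Eq. (2), $\mu(\mathcal L_n(\Omega))\le\delta/2$. Since $0\le c_n-G_n\le\kappa$, Lemma 1 shows that rule (c) is admissible. The total cost at level $n$ is then $c_n$. All tables used are positive, so the support is $\Sigma$. ∎

**Claim 2.** *The process $\mu$ is generated by a mixing machine.*

*Proof.* Choose $s\in\mathcal L(\Sigma)\setminus\mathcal L(\Omega)$ with $|s|\ge n_*$. Every word containing $s$ has an independent table. We first show that $s$ occurs almost surely.

Consider the suffixes of a given past that have length at least $n_*$ and a non-independent table. Each is a word of some $\Omega_j$ with length in $[n_j,N_j)$. By (R1), they all have the same $j$. If there are infinitely many, then $N_j=\infty$ and every suffix is a word of $\Omega_j$. By Claim 1 and (R2), that event has probability $\lim_n\mu^j(\mathcal L_n(\Omega_j))=0$.

An independent table at $X_{-n}^{-1}$ means that
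$$\mu(X_0=y\mid X_{-n-1}^{-1})=\mu(X_0=y\mid X_{-n}^{-1})\quad\text{for all }y. \tag{3}$$
These conditional probabilities are therefore almost surely constant for large $n$. By martingale convergence and Claim 1, every next symbol allowed by $\Sigma$ has positive probability given the entire past. By stationarity and induction on length, so does every finite continuation allowed by $\Sigma$. Since $\Sigma$ is mixing, one such continuation contains $s$.

Let $Z$ be the event that $s$ never occurs. We have shown that $\mu(Z\mid X_{-\infty}^{-1})<1$ almost surely. By Poincaré recurrence, $Z$ coincides almost surely with the event that $s$ is absent from the past. Hence this conditional probability equals $\mathbf 1_Z$, and $\mu(Z)=0$.

We now use the usual presentation of a chain with a renewal word; compare Ref. [10]. The states are the words $v\in\mathcal L(\Sigma)$ that begin with $s$ and contain no other occurrence of it. From $v$, emit $y$ with probability $\mu(vy)/\mu(v)$ and move to the suffix of $vy$ that starts at its last occurrence of $s$.

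Almost every past ends in exactly one state $v$. By Eq. (3), the next symbol then has the stated law given the whole past. So this unifilar HMM generates $\mu$, with stationary distribution $\pi_v=\mu(v)$. It is exact because reading $s$ reveals the state.

Finally, since $\Sigma$ is mixing, any state leads to state $s$ in every sufficiently large number of steps. State $s$ leads to any state $v$ by reading the rest of $v$. The chain is therefore irreducible and aperiodic. ∎

### B. Alternating Runs: A relay for arbitrary costs over four or more symbols

Let $\nu$ be i.i.d. with a strictly positive marginal $p$. Split $\mathcal X$ into sets $A_1,A_2$ of at least two symbols each, and put $\theta_i=p(A_i)$. Assume that
$$\theta_1\ne\theta_2,\qquad \theta_1^m+\theta_2^m\le\delta/2. \tag{4}$$
Take $\Omega_i=A_i^{\mathbb Z}$, $\Omega=\Omega_1\cup\Omega_2$, $m'=n_i=m$ and $N_i=\infty$. Then Eq. (2) and (R1) hold, and $\mu^0=\nu$.

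The cost will be carried inside long runs of symbols from one $A_i$. Slowing the decay of the run probabilities has a cost of its own, which is affordable once the runs are rare enough. The two kinds of run therefore take turns.

A *profile* for $A_i$ is a sequence $u_n\to0$ with $u_0=1$ whose ratios $u_{n+1}/u_n$ lie in $(0,1)$, are nondecreasing, and equal $\theta_i$ for $n\le m$. Its second differences are positive. Consider the stationary binary renewal process in which the number of 1s between successive 0s equals $n$ with probability
$$\frac{u_n-2u_{n+1}+u_{n+2}}{1-u_1}.$$
It gives the word $1^n$ probability $u_n$, and its tables at words containing a 0 are independent. Let $z_n(u)$ be the cost of its table at $1^n$. Then $z_n(u)\le u_n$. Moreover, $z_n(u)=0$ unless the ratio *changes at $n$*, meaning that $u_{n+2}/u_{n+1}\ne u_{n+1}/u_n$.

**Claim 3.** *There are profiles $u^1,u^2$ for $A_1,A_2$ such that*
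$$z_n(u^1)+z_n(u^2)\le c_n\ \ (n\ge m),\qquad \sum_{n\ge m}\frac{c_n}{\max(u^1_{n+2},u^2_{n+2})}<\infty .$$

*Proof.* Put $r=\limsup c_n^{1/n}\le1$.

Suppose first that $r<1$. Choose $i$ with $\theta_i\ne r$ and keep the other profile geometric. If $\theta_i>r$, keep $u^i$ geometric as well. If $\theta_i<r$, choose $k\ge m$ with $\theta_i^k\le c_k$, and change the ratio of $u^i$ at $k$ to a number in $(r,1)$. In both cases the series converges by the root test.

Now suppose that $r=1$. The successive ratios of $u^1$ will be $\theta_1,\theta_3,\dots$, and those of $u^2$ will be $\theta_2,\theta_4,\dots$. The change from $\theta_j$ to $\theta_{j+2}$ occurs at a level $k_j$. Put $k_0=t_0=m$, and for $j=1,2,\dots$ make the following choices.

1. Choose $k_j>k_{j-1}$ with $\theta_j^{k_j}\le c_{k_j}$. The value $a_j$ of the corresponding profile at $k_j$ is now determined, and $0<a_j\le\theta_j^{k_j}\le c_{k_j}$.
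2. Choose $t_j>\max(t_{j-1},k_j)$ with $\sum_{n\ge t_j}c_n\le2^{-j}a_j$.
3. If $j\ge2$, choose $\theta_{j+1}\in(\theta_{j-1},1)$ with $\theta_{j+1}^{\,t_j+1}\ge1/2$.

Both profiles tend to zero because $a_j\le c_{k_j}\to0$. The changes occur at distinct levels, and the one at $k_j$ costs at most $a_j\le c_{k_j}$. For $t_j\le n<t_{j+1}$, the profile changed at $k_j$ satisfies
$$u_{n+2}\ge a_j\theta_{j+2}^{\,t_{j+1}+1}\ge a_j/2.$$
These levels contribute at most $2^{1-j}$ to the series. ∎

**Proposition 2.** *For such an i.i.d. process $\nu$, under Eq. (4), a mixing machine meets every target with $\sum_{n\ge m}c_n\le\kappa$.*

*Proof.* The i.i.d. processes with marginals $p(\cdot\mid A_i)$ are flexible. Choose $n_*\ge m$ so that the tail from $n_*$ of the series in Claim 3 is below both of their budgets. For $n\ge n_*$, let $i(n)$ maximize $u^i_{n+2}$.

Lemma 1 gives processes $\xi^i$ with support $A_i^{\mathbb Z}$ that agree with these i.i.d. processes on words of length $n_*+1$ and satisfy
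$$c_n(\xi^i)=\mathbf 1_{i=i(n)}\,\frac{c_n-z_n(u^1)-z_n(u^2)}{u^i_{n+2}}\qquad(n\ge n_*).$$

Construct $\mu^i$ from the renewal process with profile $u=u^i$. Replace each maximal run of 1s by an independent word of the same length drawn from $\xi=\xi^i$. Replace each 0 by an independent symbol with law $\bar p=p(\cdot\mid\mathcal X\setminus A_i)$. For $w\in A_i^n$,
$$\mu^i(xwy)=\begin{cases}
u_{n+2}\,\xi(xwy),&x,y\in A_i,\\
(u_{n+1}-u_{n+2})\,\xi(xw)\bar p(y),&x\in A_i,\ y\notin A_i,\\
(u_{n+1}-u_{n+2})\,\bar p(x)\xi(wy),&x\notin A_i,\ y\in A_i,\\
(u_n-2u_{n+1}+u_{n+2})\,\bar p(x)\xi(w)\bar p(y),&x,y\notin A_i.
\end{cases}$$
The logarithm in $J_{\mu^i}(w)$ is the corresponding logarithm for the renewal table, plus, in the first case, the one for $\xi$. Summing over $w$ gives
$$C^i_n(\mu^i)=z_n(u^i)+u^i_{n+2}\,c_n(\xi^i).$$
This proves (R3).

The process $\mu^i$ gives every word positive probability, and $\mu^i(\Omega_i)=\lim u_n^i=0$. On windows of length $m+1$, both the renewal process and $\xi^i$ are i.i.d., so $\mu^i$ agrees there with $\nu$. Thus (R2) holds, and Claims 1 and 2 apply. ∎

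### C. Reservoirs: A relay for eventually positive costs over any alphabet

We return to a general flexible $\nu$ and assume that $c_n>0$ for all large $n$. No symbols can now be set aside to mark long excursions. Instead, inside each $\Omega_j$ we try to separate a small stationary component, the *reservoir*, from the rest of the process. Once the remaining target costs are small compared with its mass, the reservoir can carry them. If the separation is always too expensive, the attempts themselves supply the required cost.

Flexibility gives $R_m(\nu)>0$, so $\Sigma$ is infinite. By Lemma 2(1), it contains arbitrarily many disjoint infinite mixing SFTs. One of them, $\Omega$, has $\mu^*(\Omega)<\delta/2$. Choose $m'$ so that Eq. (2) holds and $c_n>0$ for $n\ge m'$.

Starting with $\Omega'_0=\Omega$, choose disjoint infinite mixing SFTs $\Omega_j,\Omega'_j\subset\Omega'_{j-1}$. Every $\Omega_i$ with $i\ne j$ lies in the subshift $\Omega_1\cup\dots\cup\Omega_{j-1}\cup\Omega'_j$, which is disjoint from $\Omega_j$. By compactness, disjoint subshifts share only finitely many words. We can therefore choose $m'\le n_1<n_2<\cdots$ so that:

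- (R1) holds;
- $\Omega_j$ is defined by forbidden words of length at most $n_j$;
- $\Omega_j$ has branching words of all lengths $n\ge n_j$.

**Trial $j$.** Start from the $(n_j+1)$-block law of $\mu^0$. At level $n\ge n_j$, choose a branching word $w_n\in\mathcal L_n(\Omega_j)$. Taking the less likely of the two symbols on each side gives $xw_ny\in\mathcal L(\Omega_j)$ with $p(x),p'(y)\le1/2$. Two events of probability at most $1/2$ can be coupled so as to be disjoint. Hence some table at $w_n$ has the required margins and vanishes at $(x,y)$. Call it the *cutting table*.

If its cost is at most $c_n/2$, stop and set $k_j=n$. Otherwise, use at $w_n$ a convex combination of the cutting and independent tables with cost exactly $c_n/2$. Use independent tables elsewhere, and continue to the next level. The combination gives positive weight to the independent table, so all words of $\Sigma$ keep positive probability.

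**Claim 4.** *If infinitely many trials never stop, there is a relay.*

*Proof.* Keep only those indices and renumber them. Let $\mu^j$ be the process produced by trial $j$, and put $N_j=n_{j+2}$. Then (R1) and (R2) hold, and $C_n^j(\mu^j)=c_n/2$ for $n\ge n_j$. Every level lies in at most two intervals $[n_j,N_j)$, and every level $n\ge n_2$ lies in exactly two. This gives (R3). ∎

Otherwise infinitely many trials stop. Keep a subsequence of these, renumbered so that $k_j<n_{j+1}$, and put $e_{j,n}=2^{-j-3}c_n$.

**Claim 5.** *For each $j$ there are a number $a_j\in(0,1)$, a process $\rho^j$, an $(\ell_j,\delta_j)$-flexible process $\xi^j$, and an integer $M_j\ge\max(\ell_j,k_j+2)$ with the following property. If a process $\zeta$ agrees with $\xi^j$ on words of length $M_j+1$, then $\tau=(1-a_j)\rho^j+a_j\zeta$ agrees with $\mu^0$ on words of length $n_j+1$, and*
$$\begin{aligned}
C^j_n(\tau)&\le c_n/2&&(n_j\le n\le k_j),\\
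C^j_n(\tau)&\le e_{j,n}&&(k_j<n<M_j),\\
C^j_n(\tau)&=a_j\,c_n(\zeta)&&(n\ge M_j).
\end{aligned}\tag{5}$$

*Proof.* Write $k=k_j$. Apply Lemma 2(3) to $\Omega_j$ with word length $k+2$, obtaining $\xi^j$ and $M_j$. By Proposition 1, $\xi^j$ is flexible. Increase $M_j$ as required.

For $\lambda\in(0,1]$, extend the trial's last block law to a $(k+2)$-block law $\gamma^\lambda$. At $w_k$, give weight $\lambda$ to the independent table and weight $1-\lambda$ to the cutting table. Use independent tables elsewhere. This law is positive on $\mathcal L_{k+2}(\Sigma)$, and by convexity its cost at level $k$ is at most $c_k/2$. Set
$$a_j=\min_{v\in\mathcal L_{k+2}(\Omega_j)}\frac{\gamma^\lambda(v)}{\xi^j(v)}.$$
The denominators are positive by the choice of $\xi^j$. We have $a_j>0$, and $a_j\to0$ as $\lambda\to0$ because the cutting table vanishes at a word of $\Omega_j$.

For small $\lambda$, the function $(\gamma^\lambda-a_j\xi^j)/(1-a_j)$ is a $(k+2)$-block law. It vanishes at a word $v_*\in\mathcal L_{k+2}(\Omega_j)$ where the minimum is attained. Let $\rho^j$ be its Markov extension. Then $\tau$ has $(k+2)$-block law $\gamma^\lambda$. This gives the agreement with $\mu^0$ and the first line of Eq. (5).

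Above level $k$, the tables of $\rho^j$ have cost zero, and their entries differ from those of $\tau$ by at most $a_j$. The cost is uniformly continuous on tables with entries in $[0,1]$, and $M_j$ does not depend on $\lambda$. A sufficiently small $\lambda$ therefore gives the second line, for all $\zeta$.

Finally, let $|w|\ge M_j$. If $\zeta(w)>0$, then $w$ contains $v_*$, so $\rho^j(w)=0$ and $J_\tau(w)=a_jJ_\zeta(w)$. If $\zeta(w)=0$, the table of $\tau$ is a multiple of that of $\rho^j$ and has cost zero. Also $\zeta(\Omega_j)=1$, since $\zeta$ gives probability zero to the forbidden words that define $\Omega_j$. Summing gives the third line. ∎

**Claim 6.** *If infinitely many trials stop, there is a relay.*

*Proof.* Let $\kappa_j$ be the budget of $\xi^j$. Choose $t_1<t_2<\cdots$ with $t_j\ge M_j$ and
$$2\sum_{n\ge t_j}c_n\le a_j\kappa_j, \tag{6}$$
and put $N_j=t_{j+1}$. By uniform continuity, there is $r_j\in(0,1)$ such that every process $\tau$ satisfies
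$$\big|C^j_n\big((1-r_j)\tau+r_j\mu^0\big)-C^j_n(\tau)\big|\le e_{j,n}\qquad(n_j\le n<N_j). \tag{7}$$
Define
$$\mu^j=(1-r_j)\big[(1-a_j)\rho^j+a_j\zeta^j\big]+r_j\mu^0.$$
Here $\zeta^j$ extends the $(M_j+1)$-block law of $\xi^j$. Its new tables are independent, except at levels $t_j\le n<t_{j+1}$, where we will tilt them. For any such tilts, $\mu^j$ dominates $r_j\mu^0$ and agrees with $\mu^0$ on words of length $n_j+1$. So (R2) holds.

For $n_j\le n<t_j$, the number $C^j_n(\mu^j)$ does not depend on the tilts. By Eqs. (5) and (7), it is at most $\frac12c_n\mathbf 1_{n\le k_j}+2e_{j,n}$. The intervals $[n_j,k_j]$ are disjoint, so
$$D_n:=\sum_{j:\,n_j\le n<t_j}C^j_n(\mu^j)\le\frac{c_n}2+\sum_{j\ge1}2^{-j-2}c_n=\frac{3c_n}4.$$
For $n<t_1$ we have $G_n=D_n$. For $t_j\le n<t_{j+1}$ we have $G_n=D_n+C_n^j(\mu^j)$. It remains to arrange that
$$C^j_n(\mu^j)=c_n-D_n\in[c_n/4,\,c_n]\qquad(t_j\le n<t_{j+1}). \tag{8}$$

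Fix $j$ and choose the tilts level by level, maintaining $a_jc_i(\zeta^j)\le2c_i$ at the levels $i$ already treated. By Eq. (6), Lemma 1 applies to $\zeta^j$ at the next level $n$, with $B=\emptyset$. For every value of the tilt parameter, Eqs. (5) and (7) give
$$|C^j_n(\mu^j)-a_jc_n(\zeta^j)|\le c_n/16.$$
Both terms depend only on the $(n+2)$-block law of $\zeta^j$.

As the parameter goes from 0 to 1, $C_n^j(\mu^j)$ thus moves continuously from at most $c_n/16$ to at least $2a_j\kappa_j-c_n/16>c_n$. Some value gives Eq. (8). At that value, $a_jc_n(\zeta^j)\le17c_n/16\le2c_n$, so the induction continues. Hence (R3) holds with $n_*=t_1$. ∎

**Proposition 3.** *If $c_n>0$ for all large $n$, a mixing machine meets the target. Without this assumption, there is a mixing machine whose output $\mu$ agrees with $\nu$ on words of length $m+1$ and satisfies $h(\mu)=h(\mu^*)$ and $|H_\mu(t)-H_{\mu^*}(t)|\le\varepsilon_t$ for all $t\ge1$.*

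*Proof.* Claims 4 and 6 provide a relay, so Claims 1 and 2 give the first assertion.

For the second, $\mu^*$ itself works if the costs are eventually zero. Otherwise choose $k\ge m$ with $c_{k+1}>0$. For each $n\ge k+2$, put
$$d_n=2^{-n}n^{-1}\min(c_{k+1},\varepsilon_1,\dots,\varepsilon_n).$$
Add $d_n$ to $c_n$, subtract $(n-k)d_n$ from $c_{k+1}$, and add $(n-k-1)d_n$ to $c_k$. After all these changes the costs are nonnegative and eventually positive, and their sum is unchanged.

By Eq. (1), the change indexed by $n$ lowers $H(t)$ by $(n+1-t)d_n$ if $k+2\le t\le n$, and otherwise has no effect. The total change in $H(t)$ is at most $\sum_{n\ge\max(t,k+2)}nd_n\le\varepsilon_t$. Apply the first assertion to the new costs. ∎

### D. Prescribed Block Entropies: Proofs of the theorems

*Proof of Theorem 1.* A constant process needs only one state. Otherwise $\nu$ is flexible by Proposition 1. Increase $m$ until $m\ge\ell$ and $\sum_{n\ge m}c_n(\nu)\le\kappa$.

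If $\nu$ is non-null, $\Sigma$ is the full shift. If $\nu$ is a K-process, it is a mixing measure. Any two words of positive probability can then be joined across every long enough gap, so $\Sigma$ is mixing. Take $c_n=c_n(\nu)$. Then $H_{\mu^*}=H_\nu$, and Proposition 3 applies. ∎

*Proof of Theorem 2.* Consider the distributions
$$p=(1-(q-1)b,\ b,\dots,b),\qquad0<b<1/q. \tag{9}$$
Their entropies increase continuously through $(0,\log q)$. Let $\nu$ be i.i.d. with the marginal in this family of entropy $h+\eta$. By Proposition 1(i), one choice of $\delta$, and hence of $\kappa$, serves for all small $\eta>0$.

If $q\ge4$, let $A_2$ consist of two symbols of probability $b$. Then $\theta_2<1/2<\theta_1$, and one choice of $m$ gives Eq. (4) for all small $\eta$. If $q<4$, take $m=1$.

Choose $t_0\ge m$ such that $\varphi$ is positive and concave on $t\ge t_0$. Take $\eta\le\kappa$ so small that $\eta t\le\varphi(t)$ at $t=t_0$ and $t=t_0+1$. Define
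$$f(t)=\begin{cases}(h+\eta)t,&t\le t_0+1,\\ ht+\min(\eta t,\varphi(t)),&t\ge t_0.\end{cases}$$
This sequence is concave and equals $ht+\varphi(t)$ for large $t$. The numbers $c_n=2f(n+1)-f(n)-f(n+2)$ vanish for $n<m$ and sum to $\eta$. For this target, $H_{\mu^*}=f$. Apply Proposition 2 if $q\ge4$, and Proposition 3 otherwise. ∎

*Remark.* The mutual information between adjacent length-$t$ blocks is $2H(t)-H(2t)$. Taking $q=2$ and $\varphi(t)=t^\beta/(2-2^\beta)$, with $0<\beta<1$, makes it exactly $t^\beta$ for large $t$, at any entropy rate in $(0,1)$.

*Proof of Theorem 3.* Block entropies are concave and start at zero. A nonconstant K-process has positive entropy rate (see App. A). So the conditions are necessary.

Conversely, let $h=\lim f(t)/t$ and $c_n=2f(n+1)-f(n)-f(n+2)$, so that $\sum c_n=f(1)-h$. Take a four-symbol distribution of the form (9) with entropy at most $h/2$. For large $m$, Proposition 2 gives a mixing machine with entropy rate at most $h/2$, cost zero below level $m$, and cost $c_n$ at every level $n\ge m$.

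For each $n<m$, choose a strictly positive distribution $\pi$ on a finite set with entropy $c_n+h/(2m)$. Consider the stationary chain that keeps its symbol with probability $\lambda$ and otherwise resamples it from $\pi$. The mutual information between successive symbols moves continuously from 0 to $H[\pi]$, so it equals $c_n$ for some $\lambda<1$. Interleave $n+1$ independent copies of this chain. The result is a stationary Markov chain of order $n+1$ with positive transition probabilities. It has entropy rate $h/(2m)$, cost $c_n$ at level $n$, and cost zero at all other levels.

Run these $m+1$ mixing machines independently. Their entropy rates sum to at most $h$, and an additional i.i.d. coordinate brings the sum to exactly $h$. Costs add over independent coordinates, so by Eq. (1) the product has block entropy $f$. ∎

## IV. Conclusion

Suppose that an invariant countable-state HMM over $q$ symbols generates an ergodic infinitary process. Its entropy rate is positive by Ref. [2, App. B], and it is less than $\log q$ because the process is not i.i.d. The remainder $H(t)-ht$ is concave, sublinear and unbounded. Theorem 2 shows that these are the only restrictions at large $t$. This holds exactly for $q\ge4$. For $q=2,3$ it holds exactly for eventually strictly concave remainders, and to any prescribed accuracy for the others.

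Theorem 1 shows more: over each fixed alphabet, mixing machines and general K-processes have precisely the same eventually strictly concave block entropy curves. For such a K-process, the entire curve together with any finite list of word probabilities cannot rule out a countable unifilar generator.

We do not know whether the errors $\varepsilon_t$ can be removed in the remaining cases of Theorems 1 and 2. Our method of isolating a reservoir spends a small positive cost at many consecutive levels, and a curve with infinitely many linear pieces need not allow this.

## Appendix A

We prove Proposition 1. Comparing processes that are close both in a finite marginal and in entropy rate is an idea familiar from Ornstein's theory [11]; we need only the following elementary estimate.

Put $\Delta_\mu(L)=H_\mu(L+1)-H_\mu(L)-h(\mu)$, which decreases to zero. For $0\le L\le n\le\infty$ and $g\ge1$, the chain rule gives
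$$H[X_0^{g-1}\mid X_{-L}^{-1}]-H[X_0^{g-1}\mid X_{-n}^{-1}]\le g\Delta_\mu(L).$$
The left side is the mean relative entropy between the two conditional laws. By the inequalities of Pinsker and Jensen,
$$\mathbb E_\mu\big\|\mu(X_0^{g-1}\in\cdot\mid X_{-n}^{-1})-\mu(X_0^{g-1}\in\cdot\mid X_{-L}^{-1})\big\|_{\rm TV}\le\sqrt{g\Delta_\mu(L)}. \tag{A1}$$
The same holds with time reversed. Taking $g=1$ in both directions, and using $0\le\alpha,\beta\le1$, we obtain for finite $n\ge L$
$$R_n(\mu)\ge\mathbb E_\mu\big[\alpha(X_{-n}^{-n+L-1})\,\beta(X_{-L}^{-1})\big]-2\sqrt{\Delta_\mu(L)}. \tag{A2}$$

*Proof of (i).* If $\mu$ has marginal $p$ and $h(\mu)\ge H[p]-\theta^4/16$, then Eq. (A2) with $L=0$ gives $R_n(\mu)\ge\theta^2/2\ge\theta^4/16$. ∎

*Proof of (ii).* For $L\le\infty$, let $B_L=1-\max_y\nu(X_0=y\mid X_{-L}^{-1})$, and put $\Phi=\mathbb E_\nu[B_\infty\mid\mathcal T]$.

We first check that $\Phi>0$ almost surely. In the non-null case, $B_\infty>0$ almost surely. In the K case, $\Phi$ is constant. If that constant were zero, each symbol would be a function of its past. Then $X_0$ would be $\mathcal T$-measurable, and hence constant. So $\Phi>0$ in both cases, and in particular $h(\nu)>0$.

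Since $H[X_0\mid X_1^L]\ge h(\nu)$ for all $L$, Fano's inequality gives
$$a:=\inf_L\mathbb E_\nu\,\alpha(X_1^L)>0.$$
Choose $\eta\in(0,1]$ with $\nu(\Phi<\eta)\le a/2$, and set $\varepsilon=\eta a/14$. Then choose, in this order:

1. $L\ge1$ with $\Delta_\nu(L)\le\varepsilon^2/2$;
2. $g\ge L$ with $\mathbb E_\nu\big|\mathbb E_\nu[B_L\mid X_{-\infty}^{-g-1}]-\mathbb E_\nu[B_L\mid\mathcal T]\big|\le\varepsilon$, using reverse martingale convergence;
3. $M\ge L$ with $g\Delta_\nu(M)\le\varepsilon^2/2$.

Let $\Psi=\mathbb E_\nu[B_L\mid X_{-g-M}^{-g-1}]$. The variable $B_L$ is a $[0,1]$-valued function of $X_{-g}^{-1}$. By Eq. (A1), $\Psi$ is within $\varepsilon$ in mean of $\mathbb E_\nu[B_L\mid X_{-\infty}^{-g-1}]$, and $B_L$ is within $\varepsilon$ in mean of $B_\infty$. Hence $\mathbb E_\nu|\Psi-\Phi|\le3\varepsilon$, and
$$\mathbb E_\nu(\eta-\Psi)^+\le\eta a/2+3\varepsilon. \tag{A3}$$

Put $\ell=g+M$ and $\delta=\varepsilon^2/(2g)$, and let $\mu$ be as in Definition 3. The functions $B_L$ and $\Psi$, and $\alpha$ on words of length $L$, are the same for $\mu$ as for $\nu$, and so are their distributions. Moreover, $\Delta_\mu(L)\le\varepsilon^2$ and $g\Delta_\mu(M)\le\varepsilon^2$.

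For $n\ge\ell$, the variable $A=\alpha(X_{-n}^{-n+L-1})$ is a function of $X_{-n}^{-g-1}$. Apply Eq. (A2), condition on this block, and apply Eq. (A1):
$$R_n(\mu)\ge\mathbb E_\mu[AB_L]-2\varepsilon\ge\mathbb E_\mu[A\Psi]-3\varepsilon.$$
Since $0\le A\le1$, we have $A\Psi\ge\eta A-(\eta-\Psi)^+$. Equation (A3) now gives
$$R_n(\mu)\ge\eta a/2-6\varepsilon=\varepsilon\ge\delta.\qquad∎$$

## Appendix B

We prove Lemma 2. For a sufficiently large $d$, present $\Omega$ by the graph with vertex set $\mathcal L_d(\Omega)$ and edge set $\mathcal L_{d+1}(\Omega)$. Its adjacency matrix is primitive, with Perron eigenvalue $\Lambda>1$.

*Proof of (1).* We use Krieger's embedding theorem [12]; see also Ref. [13, Sec. 10.1]. It states that a subshift $Z$ is conjugate to a subshift of a mixing SFT $\Omega$ if $Z$ has strictly smaller topological entropy and, for every $n$, has no more points of least period $n$ than $\Omega$.

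Let $Y$ be the edge shift of two cycles, of lengths $N$ and $N+1$, that share one vertex. It is an infinite mixing SFT. Let $Z$ consist of two disjoint copies of $Y$. Then $Z$ has entropy at most $1/N$ and no periodic points of period below $N$. For $n\ge N$, it has at most $4(2n+1)2^{n/N}$ points of period $n$.

The shift $\Omega$ has entropy $\log\Lambda$ and $(1+o(1))\Lambda^n$ points of least period $n$. So $Z$ embeds in $\Omega$ for large $N$, and the images of the two copies are the required SFTs. ∎

*Proof of (2).* Since $\Lambda>1$, some vertex has two incoming edges and some vertex has two outgoing edges. Paths of every large length lead from the first to the second. Each spells a branching word. ∎

*Proof of (3).* Take a closed path whose symbol sequence contains all words of $\mathcal L_k(\Omega)$. By primitivity, it can be extended to two closed paths of consecutive lengths at the same base vertex. Concatenate these according to independent fair coin tosses, and let $\xi$ be the stationary version of the output.

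This process is a function of a finite, irreducible, aperiodic Markov chain, so it is a K-process. It satisfies $\xi(\Omega)=1$, and it is nonconstant because it uses every symbol of $\Omega$. Every sufficiently long word of positive probability contains a complete copy of one of the two paths. ∎

## References

[1] J. P. Crutchfield and D. P. Feldman. Regularities unseen, randomness observed: Levels of entropy convergence. *Chaos* 13:25–54, 2003.

[2] N. F. Travers and J. P. Crutchfield. Infinite excess entropy processes with countable-state generators. arXiv:1111.3393, 2011.

[3] Ł. Dębowski. On hidden Markov processes with infinite excess entropy. *J. Theoret. Probab.* 27:539–551, 2014. arXiv:1211.0834.

[4] Ł. Dębowski. Bounds for algorithmic mutual information and a unifilar order estimator. arXiv:2011.12845, 2020.

[5] S. E. Marzen and J. P. Crutchfield. Statistical signatures of structural organization: The case of long memory in renewal processes. arXiv:1512.01859, 2015.

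[6] M. Pivato. Building a stationary stochastic process from a finite-dimensional marginal. arXiv:math/0108081, 2001.

[7] S. Goldstein, T. Kuna, J. L. Lebowitz, and E. R. Speer. Translation invariant extensions of finite volume measures. arXiv:1508.04448, 2015.

[8] H. Fukś. Minimal entropy approximation for cellular automata. arXiv:1305.1240, 2013.

[9] L. Kontorovich. Constructing processes with prescribed mixing coefficients. arXiv:0711.0986, 2007.

[10] S. Gallo. Chains with unbounded variable length memory: Perfect simulation and a visible regeneration scheme. *Adv. Appl. Probab.* 43:735–759, 2011.

[11] D. S. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems.* Yale University Press, 1974.

[12] W. Krieger. On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2:195–202, 1982.

[13] D. Lind and B. Marcus. *An Introduction to Symbolic Dynamics and Coding.* Cambridge University Press, 1995.
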